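# How far can LeanVec be improved? The approximability of orthonormal query-aware dimensionality reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity search becomes faster when embedding vectors are shortened, but the best way to shorten them depends on the queries as well as on the database. LeanVec-OOD learns two row-orthonormal projections, or a single shared one, by minimizing the squared inner-product error. Neither of its optimizers comes with an approximation guarantee. We determine the best polynomial-time approximation ratio for this loss, up to constant factors in its logarithm, assuming P ≠ NP and positive definite second-moment matrices. The answer depends on the shift $\eta=\ln\kappa$, where $\kappa$ is the relative condition number of the query and database second moments. For small shifts, the best ratio is $1+\Theta(\eta^2)$ for a shared projection, and LeanVec's eigenvector search attains this order. For two projections it is $1+\Theta(\eta^4)$, which we attain with a closed-form rounding. For large shifts, the best ratio is $\kappa^{\Theta(1)}$ in both cases, so neither problem has a constant-factor approximation. The bounds are worst-case, and their constants do not depend on the dimensionality.

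## 1 Introduction

Vector search systems spend much of their time fetching high-dimensional embeddings from memory. Linear dimensionality reduction lowers this cost by replacing $\langle q,x\rangle$ with $\langle Aq,Bx\rangle$, where $A,B\in\mathbb R^{d\times D}$ and $d<D$. For in-distribution (ID) queries, principal component analysis (PCA) minimizes the squared error of this replacement. For out-of-distribution (OOD) queries, as in cross-modal retrieval, it need not.

Tepper et al. (2023) introduced LeanVec-OOD, which minimizes this error over row-orthonormal $A$ and $B$. They proposed two optimizers. A Frank-Wolfe method relaxes orthonormality to a spectral-norm bound and has a stationarity guarantee. An eigenvector search imposes $A=B$ and scans mixtures of the two second-moment matrices; its analysis was left open. Later work observed that the problem has a closed-form solution if the constraints are removed (Tepper et al., 2024; Lesens et al., 2025). That solution need not be feasible for the original problem or for its relaxation.

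We ask how much any efficient optimizer could gain on the constrained problems. Table 1 gives the answer in terms of the shift $\eta=\ln\kappa$, defined in Section 2, which is zero in the ID case.

| | Small shift | Large shift |
|---|---|---|
| PCA | $1+\Theta(\eta)$ | $\kappa$ |
| Best algorithm for a shared projection | $1+\Theta(\eta^2)$ | between $\kappa^c$ and $O(\sqrt\kappa)$ |
| Best algorithm for two projections | $1+\Theta(\eta^4)$ | between $\kappa^c$ and $O(\sqrt\kappa)$ |

*Table 1: Worst-case approximation ratios in polynomial time. The lower bounds in the last two rows assume P ≠ NP, and $c>0$ is an absolute constant.*

This paper makes four contributions.

- Eigenvector search approximates the best shared projection within $\cosh^2(\eta/4)$. An example attains half of the excess over 1.
- For $\eta\le1$, the polar factor of the unconstrained solution approximates the best pair of projections within $1+3\eta^4$. A second rounding achieves $2\sqrt\kappa$ at every shift.
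- The orders $\eta^2$ and $\eta^4$ are optimal unless P = NP. Thus, every fixed positive shift rules out a polynomial-time approximation scheme.
- For large $\kappa$, a factor $\kappa^c$ is NP-hard to achieve, even with $(1+c)d$ dimensions.

Section 2 states the main theorem and presents the algorithms, and Section 3 presents the lower bounds. Section 4 discusses earlier work and Section 5 concludes. The appendices contain the proofs.

## 2 Approximating the LeanVec-OOD loss

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\lambda_i$ for the $i$-th largest eigenvalue. A *contraction* has spectral norm at most 1. *Projector* always means orthogonal projector. The set of row-orthonormal $d\times D$ matrices is $\operatorname{St}(D,d)$, and $k=D-d$.

Let the columns of $Q$ and $X$ be the queries and the database vectors. Throughout, $K_Q=QQ^\top$ and $K_X=XX^\top$ are positive definite. The loss depends only on $M=A^\top B$:

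$$f(M)=\|Q^\top MX-Q^\top X\|_F^2=\operatorname{tr}\big(K_Q(I-M)K_X(I-M)^\top\big).$$

We consider four feasible sets. The first three are those of Tepper et al. (2023).

| Problem | Constraint | Equivalent constraint on $M$ | Optimum |
|---|---|---|---|
| Shared | $A=B\in\operatorname{St}(D,d)$ | projector of rank $d$ | $f_{\rm sh}$ |
| Stiefel | $A,B\in\operatorname{St}(D,d)$ | partial isometry of rank $d$ | $f_{\rm St}$ |
| Relaxed | $A,B$ contractions | contraction of rank at most $d$ | $f_{\rm rel}$ |
| Free | none | rank at most $d$ | $f_{\rm free}$ |

Thus $f_{\rm free}\le f_{\rm rel}\le f_{\rm St}\le f_{\rm sh}$. The *shift* of an instance is

$$\eta=\ln\kappa,\qquad \kappa=\lambda_1(K_Q^{-1}K_X)\big/\lambda_D(K_Q^{-1}K_X).$$

It can be small even when both matrices are badly conditioned. Rescaling the queries changes neither the shift nor any ratio of losses, so for the upper bounds we assume

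$$e^{-\eta/2}K_Q\preceq K_X\preceq e^{\eta/2}K_Q. \tag{1}$$

Our algorithms use a constant number of eigendecompositions or singular value decompositions (SVDs), which we treat as exact. Our lower bounds are in the Turing model with rational $Q$ and $X$. A problem is *NP-hard within $\alpha$* if, given a threshold $t$, it is NP-hard to distinguish an optimum at most $t$ from an optimum above $\alpha t$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every fixed $\eta>0$, the following hold on instances with shift at most $\eta$.*

1. *The shared problem can be approximated within $\cosh^2(\eta/4)$, and is NP-hard within $\exp(c\min\{\eta^2,\eta\})$.*
2. *The Stiefel and relaxed problems can be approximated within $2e^{\eta/2}$, and within $1+3\eta^4$ if $\eta\le1$. Both are NP-hard within $\exp(c\min\{\eta^4,\eta\})$.*

In each part, the logarithms of the upper and lower bounds agree up to an absolute constant factor.

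### 2.1 The PCA baseline

**Proposition 1.** *The loss of PCA on the database is at most $\kappa f_{\rm free}$. The factor $\kappa$ cannot be reduced, even when the comparison is with $f_{\rm sh}$.*

PCA therefore pays for the shift at first order (the proof is in Appendix A).

### 2.2 Approximating the shared problem with eigenvector search

Eigenvector search projects onto the $d$ leading eigenvectors of a convex combination of $K_Q$ and $K_X$, choosing the combination with the smallest loss.

**Theorem 2.** *Let $\rho=\cosh^2(\eta/4)$. Under normalization (1), the projector onto the $d$ leading eigenvectors of $K_Q+K_X$ has loss at most $\rho f_{\rm sh}$. Conversely, there are instances with $D=4$, $d=2$ and shift $\eta$ on which the ratio of the best convex combination comes arbitrarily close to $(1+\rho)/2$ or exceeds it.*

The proof is in Appendix A. The successful combination is explicit, so the guarantee applies to any scalar search that tests it. No unimodality of the loss is needed. For small shifts, $\rho=1+\eta^2/16+O(\eta^4)$.

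### 2.3 Approximating the Stiefel problem by rounding the free solution

Let $K_Q^{1/2}K_X^{1/2}=L\Sigma R^\top$ be an SVD with decreasing singular values. Set $U=K_Q^{-1/2}L\Sigma^{1/2}$ and $V=U^{-\top}$. Then

$$K_X=U\Sigma U^\top,\qquad K_Q=V\Sigma V^\top,\qquad f(M)=\|\Sigma^{1/2}V^\top(I-M)U\Sigma^{1/2}\|_F^2. \tag{2}$$

Subscripts 1 and 2 refer to the first $d$ and last $k$ indices. By the Eckart–Young theorem, $M_{\rm free}=U_1V_1^\top$ attains $f_{\rm free}=\|\Sigma_2\|_F^2$.

**Algorithm 1 (polar rounding).** Compute a compact SVD $M_{\rm free}=A^\top SB$, discard $S$, and return $A,B\in\operatorname{St}(D,d)$.

**Theorem 3.** *If $\eta\le1$, the loss of Algorithm 1 is at most $(1+3\eta^4)f_{\rm free}$.*

The rounding perturbs the retained directions, whose variance can be arbitrarily larger than the optimal loss. The proof shows that its cost is nevertheless controlled by the discarded singular values alone.

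A shared projection cannot match this order. Take $d=1$ and

$$K_Q=\begin{pmatrix}2&\varepsilon\\ \varepsilon&1\end{pmatrix},\qquad K_X=\begin{pmatrix}2&-\varepsilon\\ -\varepsilon&1\end{pmatrix}.$$

For small $\varepsilon$, we have $\eta=\Theta(\varepsilon)$ and $f_{\rm sh}=1$, while $f_{\rm free}=\lambda_2(K_QK_X)=1-2\varepsilon^2/3+O(\varepsilon^4)$.

For large shifts we use another rounding.

**Algorithm 2 (split rounding).** Let $\mathcal S\subseteq\mathbb R^k$ be spanned by the eigenvectors of $U_2^\top U_2$ with eigenvalue at least 1. Return the projector whose kernel is $U_2\mathcal S+V_2\mathcal S^\perp$.

**Proposition 2.** *Algorithm 2 returns a projector of rank $d$ with loss at most $2\sqrt\kappa\,f_{\rm free}$.*

Both roundings are analyzed in Appendix B.

## 3 Lower bounds

The next two theorems hold with absolute constants $c_0,\eta_0,\eta_1>0$.

**Theorem 4 (small shifts).** *Fix $0<\eta\le\eta_0$. On instances with shift at most $\eta$, the shared problem is NP-hard within $1+c_0\eta^2$. The Stiefel and relaxed problems are NP-hard within $1+c_0\eta^4$.*

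**Theorem 5 (large shifts).** *Let $\eta\ge\eta_1$. For each of the three constrained problems, on instances with shift at most $\eta$, it is NP-hard to distinguish these cases:*

- *the optimum with target dimensionality $d$ is at most $t$;*
- *the optimum with every target dimensionality up to $(1+c_0)d$ exceeds $e^{c_0\eta}t$.*

*The reduction takes time polynomial in $\eta$ and in the size of its input.*

Letting $\eta$ grow polynomially shows that, without a bound on the shift, all three problems are NP-hard within $2^{D^a}$ for every constant $a$.

**Encoding a graph.** We reduce from gap 3-coloring. Giving each vertex its own scale would make either the shift or the gap depend on the size of the graph. Instead, each vertex receives its own irreducible representation of $\mathrm{SL}_3(\mathbb Z)$. Six matrices then distinguish all vertices with a constant margin (Appendix C).

**Small shifts.** At second order, the shared loss measures how far a subspace is from being spanned by orthonormal eigenvectors of a nonsymmetric matrix. We show that this is hard to minimize. Two projections can cancel the second-order penalty, but the norm constraint leaves one of fourth order, which is hard for the same reason (Appendix D).

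**Large shifts.** Widely separated weights force the error of a shared projection to be nearly block diagonal in a suitable basis. With two projections, they fix only a triangular part of the error. We use the contraction constraint on the remaining part to impose quadratic inequalities on the discarded subspace (Appendix E).

**Proof of Theorem 1.** The upper bounds are Theorems 2 and 3 and Proposition 2. Theorem 4 gives the lower bounds for $\eta\le\eta_0$, and Theorem 5 gives them for $\eta\ge\eta_1$. In between, use the instances for $\eta_0$ and decrease $c$. ∎

## 4 Related Work

The free problem is a form of reduced-rank regression (Izenman, 1975). Its solution appears as LeanVec-Sphering in vector search (Tepper et al., 2024) and as KQ-SVD in attention compression (Lesens et al., 2025). The latter work gives an identity for the excess loss of PCA and shows that a fixed mixture of queries and keys is sensitive to rescaling. Sun et al. (2026) compare shared and separate projections from a bias-variance perspective. We know of no earlier approximation threshold for the constrained problems. The coordinates in (2) are those of balanced truncation (Moore, 1981).

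Lai et al. (2024) prove that general quadratic optimization over projectors is NP-hard and has no fully polynomial approximation scheme. Shu (2026) proves NP-hardness of the unbalanced Procrustes problem. Neither result concerns the LeanVec loss, and our gaps must remain constant while its two matrices are nearly equal.

The closest objective is $\operatorname{tr}(BP)-\frac12\operatorname{tr}(APAP)$, studied by Ayral et al. (2026). They distinguish it from the general NP-hard class and solve it under a spectral-gap condition. Our function $J$ in Appendix D has this form, and adding a multiple of the identity to make $A\succeq0$ changes only the linear term. Lemma 4 therefore also makes their problem NP-hard, with bounded matrices and an additive gap proportional to the dimension.

Our reductions borrow several ideas. Applying property (T) to conjugation actions is familiar from dimension expanders and quantum expanders (Lubotzky and Zelmanov, 2008; Pisier, 2014). Projector-valued colorings come from quantum graph coloring (Cameron et al., 2007). Bei et al. (2021) encode independent sets as common isotropic subspaces of a growing number of alternating forms. Lemma 3 is a robust analogue with a constant number of symmetric forms.

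## 5 Conclusions

Assuming P ≠ NP, we determined the order of the logarithm of the best approximation ratio for each constrained LeanVec-OOD problem, at every positive shift. Near the ID case, eigenvector search already has the optimal order for a shared projection, and polar rounding has it for two projections.

For large shifts, our exponents do not match: the algorithms give $1/2$, while the reductions give a small positive constant. The hard instances have $d=\Theta(D)$, and all results concern the training loss rather than search recall.

## A Proofs of Proposition 1 and Theorem 2

We describe a shared solution by its discarded projector $P=I-M$, of rank $k$. Its loss is $\operatorname{tr}(K_QPK_XP)$. Auxiliary symbols introduced within a proof are local to that proof.

**Proof of Proposition 1.** By (1), PCA has loss at most $e^{\eta/2}\sum_{i>d}\lambda_i(K_X)^2$. Every $M$ of rank at most $d$ satisfies

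$$f(M)\ge e^{-\eta/2}\|K_X-K_X^{1/2}MK_X^{1/2}\|_F^2\ge e^{-\eta/2}\sum_{i>d}\lambda_i(K_X)^2.$$

For tightness, take $d=1$, $K_X=\operatorname{diag}(1+\delta,1)$ and $K_Q=\operatorname{diag}((1+\delta)e^{-\eta/2},e^{\eta/2})$. PCA has loss $e^{\eta/2}$, while keeping the second coordinate costs $(1+\delta)^2e^{-\eta/2}$. Let $\delta\downarrow0$. ∎

**Proof of Theorem 2.** Simultaneous diagonalization gives $K_Q=FT^{-1}F^\top$ and $K_X=FTF^\top$, where $F$ is invertible, $T=\operatorname{diag}(t_i)$ and $|\ln t_i|\le\eta/4$. Let $G=FF^\top$, the matrix geometric mean of $K_Q$ and $K_X$.

For any rank-$k$ projector $P$, the matrix $E=F^\top PF$ is symmetric. Hence

$$f(I-P)=\sum_{i,j}\frac12\Big(\frac{t_i}{t_j}+\frac{t_j}{t_i}\Big)E_{ij}^2\ \ge\ \|E\|_F^2=\|PGP\|_F^2\ \ge\ \sum_{i>d}\lambda_i(G)^2, \tag{3}$$

where the last step is Cauchy interlacing.

The matrix $K=(K_Q+K_X)/2$ satisfies $K\preceq\cosh(\eta/4)G$. If $P$ projects onto its $k$ trailing eigenvectors, then

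$$f(I-P)=\|PKP\|_F^2-\tfrac14\|P(K_Q-K_X)P\|_F^2\le\sum_{i>d}\lambda_i(K)^2\le\rho\sum_{i>d}\lambda_i(G)^2\le\rho f_{\rm sh}.$$

For the converse, put $t=e^{\eta/4}$, choose $1<s<\sqrt\rho$, and take

$$K_Q=\operatorname{diag}(t,t^{-1},s,s),\qquad K_X=\operatorname{diag}(t^{-1},t,s,s).$$

Discarding the first two coordinates costs 2. In every convex combination, the third largest eigenvalue is $s$, and one of the first two diagonal entries exceeds $s$. That coordinate is retained. Here $G=\operatorname{diag}(1,1,s,s)$, so (3), with interlacing in the other three coordinates, gives a loss of at least $1+s^2$. Let $s\uparrow\sqrt\rho$. ∎

## B Analysis of the two roundings

**Proof of Theorem 3.** Let $G=U^\top U$ and $\Psi=G_{11}^{-1}G_{12}G_{22}^{-1}G_{21}$. Since $V^\top V=G^{-1}$, block inversion gives

$$I-\Psi=G_{11}^{-1}(V_1^\top V_1)^{-1}.$$

This matrix is self-adjoint and positive for the inner product defined by $G_{11}$. Its positive square root $T$ therefore satisfies $T^\top G_{11}=G_{11}T\succ0$.

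Put $M=U_1TV_1^\top$. Then $M^\top M=V_1(V_1^\top V_1)^{-1}V_1^\top$, so $M$ is a partial isometry. It has the same range and kernel as $M_{\rm free}$, and $M^\top M_{\rm free}=V_1G_{11}TV_1^\top\succeq0$. Thus $M$ is the polar factor computed by Algorithm 1. By (2),

$$f(M)=f_{\rm free}+\|\Sigma_1^{1/2}(I-T)\Sigma_1^{1/2}\|_F^2. \tag{4}$$

Set $H=\Sigma^{1/2}G\Sigma^{-1/2}$. We have $U^\top K_QU=\Sigma$ and $U^\top K_XU=G\Sigma G$, so (1) gives $e^{-\eta/2}I\preceq H^\top H\preceq e^{\eta/2}I$. The eigenvalues of $H$, which are those of $G$, consequently lie in $[e^{-\eta/4},e^{\eta/4}]$.

An off-diagonal block of a symmetric matrix has norm at most half the width of its spectrum. Also, no diagonal entry of $\Sigma_2$ exceeds one of $\Sigma_1$. For $\eta\le1$, it follows that

$$\|H_{21}\|\le\|G_{21}\|\le\sinh(\eta/4)\le0.253\eta,$$
$$\|H_{11}^\top H_{12}+H_{21}^\top H_{22}\|\le\sinh(\eta/2)\le0.522\eta.$$

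The first diagonal block of $H^\top H$ and the second of $HH^\top$ show that the squared singular values of $H_{11}$ and $H_{22}$ are at least $e^{-1/2}-0.253^2>0.54$. Therefore

$$\|H_{12}\|\le(0.522+0.253e^{1/4})\,\eta/\sqrt{0.54}\le1.16\eta.$$

The matrix $\Psi'=\Sigma_1^{1/2}\Psi\Sigma_1^{-1/2}=H_{11}^{-1}H_{12}H_{22}^{-1}H_{21}$ thus has norm at most $0.55$.

Write $1-\sqrt{1-z}=z\varphi(z)$. The power series of $\varphi$ has nonnegative coefficients, so $\|\varphi(\Psi')\|\le\varphi(0.55)<0.6$. Symmetry of $G$ gives $H_{21}\Sigma_1=\Sigma_2H_{12}^\top$. Hence

$$\Sigma_1^{1/2}(I-T)\Sigma_1^{1/2}=\varphi(\Psi')\Psi'\Sigma_1=\varphi(\Psi')H_{11}^{-1}H_{12}H_{22}^{-1}\,\Sigma_2\,H_{12}^\top.$$

Its Frobenius norm is at most $0.6\,(1.16\eta)^2\|\Sigma_2\|_F/0.54\le1.5\eta^2\sqrt{f_{\rm free}}$. Substitute this in (4). ∎

**Proof of Proposition 2.** Since $U_2^\top V_2=I$, the spaces $U_2\mathcal S$ and $V_2\mathcal S^\perp$ are orthogonal and their dimensions sum to $k$. Let $P'$ and $P''$ be their projectors, and let $\Pi$ project onto $\mathcal S$.

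On $\mathcal S$ we have $\|U_2y\|\ge\|y\|$. On $\mathcal S^\perp$ we have $\|y\|^2=\langle U_2y,V_2y\rangle\le\|y\|\|V_2y\|$. Thus $P'=U_2E'U_2^\top$ and $P''=V_2E''V_2^\top$, with $0\preceq E'\preceq\Pi$ and $0\preceq E''\preceq I-\Pi$.

By (1) and (2), $U_2^\top K_QU_2=\Sigma_2$ and $U_2^\top K_XU_2\preceq\sqrt\kappa\,\Sigma_2$. Therefore

$$\|K_Q^{1/2}P'K_X^{1/2}\|_F^2\le\sqrt\kappa\operatorname{tr}(\Sigma_2E'\Sigma_2E')\le\sqrt\kappa\operatorname{tr}(\Sigma_2^2\Pi).$$

Exchanging the roles of $K_Q$ and $K_X$ gives the same bound for $P''$, with $I-\Pi$ in place of $\Pi$. The loss of $I-P'-P''$ is at most twice the sum of the two bounds. ∎

## C Encoding a graph in a constant number of matrices

We use two published results.

**Gap coloring** (Petrank, 1994; see also the bounded-degree reduction of Bogdanov et al., 2002). There are constants $\Delta_0$ and $\gamma_0>0$ for which it is NP-hard to distinguish the following $n$-vertex graphs of maximum degree at most $\Delta_0$. A YES graph is 3-colorable. In a NO graph, every 3-coloring leaves at least $\gamma_0n$ monochromatic edges.

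**Property (T)** (due to Kazhdan; see Bekka et al., 2008, Chapter 1). Let $g_1,\dots,g_6$ be the elementary generators of $\mathrm{SL}_3(\mathbb Z)$. There is a constant $C_0$ such that, in every orthogonal representation $\pi$, each vector $y$ is within distance $C_0\max_j\|\pi(g_j)y-y\|$ of the invariant subspace.

### C.1 The basic encoding

Assign distinct primes $p_v\in[x,2x]$ to the vertices, where $x=O(n\log n)$ suffices by the prime number theorem. Let $\pi_v$ be the representation of $\mathrm{SL}_3(\mathbb Z)$ on mean-zero real functions on the projective plane over $\mathbb F_{p_v}$. The action on that plane is 2-transitive, so $\pi_v$ is absolutely irreducible. The dimensions $m_v=p_v^2+p_v$ are distinct and within a factor 4 of one another.

Put $N=\sum_vm_v$ and $R_j=\bigoplus_v\pi_v(g_j)$. Let $F$ be the symmetric $N\times N$ matrix whose $(u,v)$ block is $1/\Delta_0$ times the rectangular identity if $uv$ is an edge, and zero otherwise. Then $\|F\|\le1$.

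A proper coloring gives *color projectors* $P_1,P_2,P_3$, each selecting the blocks of one color. They sum to $I$, commute with every $R_j$, and satisfy $P_aFP_a=0$.

We prove soundness by contradiction along sequences of NO graphs, whose sizes need not grow. Along a sequence, $Y\approx Y'$ means $\|Y-Y'\|_F^2/N\to0$, and *bounded* refers to the spectral norm. The relation $\approx$ is preserved by sums, transposes, submatrices and multiplication by bounded matrices. All matrices have size $O(N)$, so $Y\approx0$ implies $\operatorname{tr}Y=o(N)$.

**Lemma 1.** *No sequence of NO graphs admits bounded matrices $P_1,P_2,P_3$ such that*

$$\sum_aP_a\approx I,\qquad P_aR_jP_b\approx0\quad(a\ne b,\ 1\le j\le6),\qquad P_aFP_a\approx0.$$

*Proof.* The first two conditions give $P_aR_j\approx P_aR_jP_a\approx R_jP_a$. Apply property (T) to the conjugation action on matrices. By Schur's lemma, the invariant matrices are scalar on each vertex block and zero elsewhere. Thus $P_a\approx\bigoplus_vz_a(v)I$, where $z_a(v)$ is the normalized trace of a diagonal block and is bounded.

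Since $m_v\ge N/(4n)$, the first and third conditions give

$$\sum_v\Big(1-\sum_az_a(v)\Big)^2=o(n),\qquad \sum_a\sum_{\text{edges }uv}z_a(u)^2z_a(v)^2=o(n).$$

Color each vertex by a largest $z_a(v)$. This value is at least $1/6$ for all but $o(n)$ vertices. Each monochromatic edge between such vertices contributes at least $6^{-4}$ to the second sum. The degree is bounded, so only $o(n)$ edges are monochromatic, a contradiction. ∎

### C.2 Nearly block-diagonal projectors

Define a symmetric matrix $\Gamma$ with $24\times24$ blocks of size $N$, indexed by $(j,a)\in\{0,\dots,7\}\times\{1,2,3\}$. Up to transposition, its nonzero blocks are the following, where $a\ne b$:

$$\Gamma_{(j,a),(j,b)}=I\ \ (0\le j\le7),\qquad \Gamma_{(0,a),(j,b)}=I\ \ (1\le j\le7),$$
$$\Gamma_{(7,a),(j,b)}=R_j\ \ (1\le j\le6),\qquad \Gamma_{(0,a),(7,a)}=F.$$

The spectrum of $G=I+\Gamma/48$ lies in $[1/2,3/2]$. Let $\Lambda=G^{1/2}$, and let $\operatorname{off}(\cdot)$ set the 24 diagonal blocks to zero.

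**Lemma 2.** *For a YES graph, there is a block-diagonal projector $P_0$ of rank $8N$ such that $\Lambda P_0\Lambda$ is a projector. There is an absolute $\gamma>0$ such that, for a NO graph, every projector $P$ of rank at least $(8-\gamma)N$ satisfies*

$$\|\operatorname{off}(\Lambda^{-1}P\Lambda^{-1})\|_F^2\ge\gamma N.$$

*Proof.* For a YES graph, put the color projector $P_a$ in block $(j,a)$. Then $P_0\Gamma P_0=0$, so $P_0GP_0=P_0$, as required.

If no $\gamma$ works, there is a sequence of NO graphs and projectors with $\operatorname{tr}P\ge8N-o(N)$ for which $E=\Lambda^{-1}P\Lambda^{-1}$ has $\operatorname{off}(E)\approx0$. The matrix $E$ is bounded and symmetric, with $EGE=E$ and $\operatorname{tr}(EG)=\operatorname{tr}P$. Its diagonal blocks therefore satisfy

$$E_i^2\approx E_i,\qquad E_i\Gamma_{ii'}E_{i'}\approx0,\qquad \sum_i\operatorname{tr}E_i\ge8N-o(N).$$

Put $S_j=\sum_aE_{(j,a)}$. The first family of blocks of $\Gamma$ gives $S_j^2\approx S_j$. Hence

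$$\sum_j\|I-S_j\|_F^2=\sum_j(N-\operatorname{tr}S_j)+o(N)\le o(N),$$

and $S_j\approx I$ for every $j$. The second family now gives $E_{(0,a)}\approx E_{(0,a)}E_{(j,a)}\approx E_{(j,a)}$. By the last two families, the matrices $E_{(0,a)}$ contradict Lemma 1. ∎

### C.3 Common isotropic subspaces

**Lemma 3.** *Each graph determines an explicit list $\Phi_1,\dots,\Phi_r$ of $r=126$ symmetric contractions of size $6N$, closed under negation, with these properties.*

1. *For a YES graph, all the forms $x^\top\Phi_mx$ vanish on a common subspace of dimension $2N$.*
2. *No sequence of NO graphs admits bounded $X\in\mathbb R^{6N\times2N}$ with $X^\top X\approx I$ and $X^\top\Phi_mX\approx0$ for all $m$.*

*Proof.* On $\mathbb R^2\otimes\mathbb R^N$, define

$$\sigma=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad \tau=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad \omega=\sigma\tau=-\omega^\top.$$

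Write $x=(x_1,x_2,x_3)$ with $x_a\in\mathbb R^{2N}$. Take the three forms $x_a^\top(I_2\otimes F)x_a$ and the sixty forms

$$x_a^\top Zx_b,\qquad a\ne b,\quad Z\in\{I,\sigma,\tau,\omega,I_2\otimes R_1,\dots,I_2\otimes R_6\},$$

together with their negatives. For a YES graph, they vanish on the subspace given by $x_a=(I_2\otimes P_a)y$, $y\in\mathbb R^{2N}$.

Suppose that $X$ is as in part 2, with square blocks $X_1,X_2,X_3$. Write $\operatorname{sym}Y=(Y+Y^\top)/2$. The forms with $Z=I$ show that $O=\sum_aX_a$ satisfies $O^\top O\approx I$. Since $O$ is square, also $OO^\top\approx I$. Put $E_a=X_aO^\top$. Then

$$\sum_aE_a\approx I,\qquad \operatorname{sym}(E_a^\top ZE_b)\approx0\ \ (a\ne b),\qquad E_a^\top(I_2\otimes F)E_a\approx0.$$

Fix $a$ and let $T=I-2E_a$. Summing over $b\ne a$ gives

$$\operatorname{sym}\big((I-T^\top)Z(I+T)\big)\approx0. \tag{5}$$

For symmetric $Z$, this says $T^\top ZT\approx Z$. Taking $Z=I,\sigma,\tau$, we find that $T$ is approximately orthogonal and that $T$ and $T^\top$ approximately commute with $\sigma$, $\tau$ and hence $\omega$. For $Z=\omega$, (5) says $\omega T\approx T^\top\omega$. Therefore $T\approx T^\top$, and so $E_a\approx E_a^\top\approx E_a^2$.

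For $a\ne b$, we now have $E_aE_b+E_bE_a\approx0$. Multiplying on both sides by $E_a$ gives $E_aE_bE_a\approx0$. Multiplying only on the left then gives $E_aE_b\approx0$. Next, multiplying $E_aZE_b+E_bZ^\top E_a\approx0$ on the left by $E_a$ gives $E_aZE_b\approx0$.

Finally, approximate commutation with $\sigma$ and $\tau$ implies $E_a\approx I_2\otimes P_a$, where $P_a$ is the upper-left block of $E_a$. These blocks contradict Lemma 1. ∎

**Precision.** The reductions below use arithmetic and square roots of positive semidefinite matrices. Their second-moment matrices have condition numbers $e^{O(1+\eta)}$. We can therefore compute rational square matrices $Q,X$ that reproduce them within factors $1\pm\xi$ in the semidefinite order, in time polynomial in $n$, $\eta$ and $\log(1/\xi)$. This changes $\kappa$ and every loss by a factor $1+O(\xi)$. We construct exact instances with shift at most $\eta/2$, and take $\xi$ small compared with $\eta$ and the gap.

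## D Proof of Theorem 4

For a square matrix $Z$, put $H=\operatorname{sym}Z$ and $C=Z^\top Z-H^2$. For a projector $P$, define $J(P)=\|ZP-PHP\|_F^2$. Expanding gives

$$J(P)=\operatorname{tr}(Z^\top ZP)-\|PHP\|_F^2=\|(I-P)HP\|_F^2+\operatorname{tr}(CP). \tag{6}$$

**Lemma 4.** *Let $D=48N$ and $k=8N$. There are an absolute $\gamma'>0$ and, for each graph, an explicit $D\times D$ matrix $Z$ with $\|Z\|\le3$, such that:*

1. *for a YES graph, some rank-$k$ projector satisfies $J(P)=0$ and $PH(I-P)HP=P$;*
2. *for a NO graph, every rank-$k$ projector satisfies $J(P)\ge\gamma'k$.*

*Proof.* Number the blocks in Lemma 2 by $i=0,\dots,23$. Let $h=\bigoplus_i(i/50)I$ and $Z_0=\Lambda h\Lambda^{-1}$, so that $\|Z_0\|\le23\sqrt3/50<1$. For $P'=\Lambda E\Lambda$,

$$Z_0P'-P'Z_0^\top=\Lambda(hE-Eh)\Lambda. \tag{7}$$

Let $K_0=(Z_0-Z_0^\top)/2$ and $\Xi=(I-K_0^\top K_0)^{1/2}$. Let $\Omega$ be a skew-symmetric signed permutation matrix of size $24N$. Define

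$$Z=\begin{pmatrix}Z_0&-2\Xi\\0&\Omega\end{pmatrix},\qquad\text{so that}\qquad K:=Z-H=\begin{pmatrix}K_0&-\Xi\\ \Xi&\Omega\end{pmatrix}.$$

The first block column of $K$ has orthonormal columns.

For a YES graph, take $P=(\Lambda P_0\Lambda)\oplus0$. By (7), $ZP=PZ^\top$. Thus $ZP=PZP$ is symmetric and equals $PHP$, giving $J(P)=0$. Moreover, $(I-P)HP=-KP$, whose Gram matrix is $P$.

Suppose that $J(P)=o(N)$ along a sequence of NO graphs. Write $P=UU^\top$, where $U$ has orthonormal columns and row blocks $U_1,U_2$. With $S=U^\top HU$, we have $ZU\approx US$. Since $S$ is symmetric and $\Omega$ is skew-symmetric and orthogonal,

$$\|\Omega U_2-U_2S\|_F^2=\|U_2\|_F^2+\|U_2S\|_F^2.$$

Hence $U_2\approx0$. Replacing the singular values of $U_1$ by ones gives a matrix $U'$ with orthonormal columns and $\|U'-U_1\|_F\le\|U_2\|_F$. Then $Z_0U'\approx U'S$. For $P'=U'U'^\top$, it follows that $Z_0P'\approx P'Z_0^\top$. By (7), $\operatorname{off}(\Lambda^{-1}P'\Lambda^{-1})\approx0$, contradicting Lemma 2. ∎

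Both constructions below have $K_Q,K_X=I+O(\varepsilon)$ in spectral norm. We take $\varepsilon=\Theta(\eta)$ small enough that their shift is at most $\eta/2$. All implied constants are absolute.

### D.1 The shared problem

Set

$$K_Q=I+\varepsilon H+\tfrac{\varepsilon^2}{2}Z^\top Z,\qquad K_X=I-\varepsilon H+\tfrac{\varepsilon^2}{2}Z^\top Z.$$

By (6), every rank-$k$ projector satisfies

$$f(I-P)=k+\varepsilon^2J(P)+\tfrac{\varepsilon^4}{4}\|PZ^\top ZP\|_F^2.$$

Thus $f_{\rm sh}\le k(1+O(\varepsilon^4))$ for a YES graph, and $f_{\rm sh}\ge k(1+\gamma'\varepsilon^2)$ for a NO graph. For small $\varepsilon$, the ratio is $1+\Omega(\eta^2)$.

### D.2 The Stiefel and relaxed problems

Set $W=I+\varepsilon H$, $S=I+\varepsilon^4C/4$, and

$$K_Q=W^{1/2}SW^{1/2},\qquad K_X=W^{-1/2}SW^{-1/2}.$$

Let $M$ be a contraction of rank at most $d$, and put $M'=W^{1/2}MW^{-1/2}$. Choose a rank-$d$ projector $\Pi$ whose range contains that of $M'$. Let $P=I-\Pi$ and $\Delta=M'-\Pi$. Then $P\Delta=0$, the matrix $\Delta$ is bounded, and

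$$\begin{aligned}f(M)&=\operatorname{tr}\big(S(P-\Delta)S(P-\Delta)^\top\big)\\&=k+\|\Delta\|_F^2+\tfrac{\varepsilon^4}{2}\operatorname{tr}(CP)+O\big(\varepsilon^4\sqrt k\,\|\Delta\|_F+\varepsilon^8k\big).\end{aligned} \tag{8}$$

Use block indices 1 and 2 for the ranges of $\Pi$ and $P$, and set

$$\Theta=W_{12}W_{22}^{-1}W_{21}=\varepsilon^2H_{12}W_{22}^{-1}H_{21}.$$

**Soundness.** The contraction condition is $M'WM'^\top\preceq W$. Only the first diagonal block of its left side can be nonzero. Taking a Schur complement gives $(M'WM'^\top)_{11}\preceq W_{11}-\Theta$. Substituting $M'=\Pi+\Delta$ and dropping the positive semidefinite quadratic term, we obtain

$$-(\Delta W)_{11}-(\Delta W)_{11}^\top\succeq\Theta\succeq\varepsilon^2H_{12}H_{21}/\|W\|.$$

The Frobenius norm is monotone on positive semidefinite matrices. Therefore

$$\|\Delta\|_F^2\ge\frac{\varepsilon^4\|H_{21}H_{12}\|_F^2}{4\|W\|^4}\ge\frac{\varepsilon^4}{4}\big(2\|H_{12}\|_F^2-k\big)-O(\varepsilon^5k),$$

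where the last step uses $\|H_{21}H_{12}-I_k\|_F^2\ge0$.

The error term in (8) has magnitude at most $\varepsilon\|\Delta\|_F^2+O(\varepsilon^7k)$. Combining these estimates with (6) yields

$$f(M)\ge k\big(1-\tfrac{\varepsilon^4}{4}\big)+\tfrac{\varepsilon^4}{2}J(P)-O(\varepsilon^5k). \tag{9}$$

For a NO graph, $J(P)\ge\gamma'k$ for every choice of $M$.

**Completeness.** For a YES graph, take $P$ from Lemma 4. In the corresponding blocks, $H_{21}H_{12}=I_k$, and (6) gives $\operatorname{tr}(CP)=-k$. Choose $M'=T\oplus0$, where

$$T=W_{11}^{1/2}\big(I-W_{11}^{-1/2}\Theta W_{11}^{-1/2}\big)^{1/2}W_{11}^{-1/2}=I-\tfrac{\varepsilon^2}{2}H_{12}H_{21}+O(\varepsilon^3).$$

The error is in spectral norm. We have $TW_{11}T^\top=W_{11}-\Theta=((W^{-1})_{11})^{-1}$. Hence, for $M=W^{-1/2}M'W^{1/2}$, the matrix

$$MM^\top=W^{-1/2}\big((W_{11}-\Theta)\oplus0\big)W^{-1/2}$$

is a projector of rank $d$. So $M$ is feasible for the Stiefel problem. Also $\|\Delta\|_F^2=\varepsilon^4k/4+O(\varepsilon^5k)$, and (8) gives

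$$f(M)\le k\big(1-\tfrac{\varepsilon^4}{4}\big)+O(\varepsilon^5k).$$

For small $\varepsilon$, comparison with (9) gives a ratio $1+\Omega(\eta^4)$. The YES bound applies to $f_{\rm St}$ and the NO bound to $f_{\rm rel}$, so both problems have this gap. ∎

## E Proof of Theorem 5

### E.1 The shared problem

Use Lemma 2 with $D=24N$ and $d=16N$. For $w>1$, let $T=\bigoplus_{i=0}^{23}w^iI$ and

$$K_Q=\Lambda^{-1}T^{-1}\Lambda^{-1},\qquad K_X=\Lambda^{-1}T\Lambda^{-1}.$$

Then $K_Q^{-1}K_X=\Lambda T^2\Lambda^{-1}$, so $\kappa=w^{46}$. With $E=\Lambda^{-1}P\Lambda^{-1}$,

$$f(I-P)=\sum_{i,j}w^{j-i}\|E_{ij}\|_F^2\ \ge\ \tfrac w2\|\operatorname{off}(E)\|_F^2.$$

For a YES graph, $E=P_0$ gives loss $8N$. For a NO graph, every shared projection with at most $d+\gamma N$ dimensions has loss at least $w\gamma N/2$. Take $w=e^{\eta/92}$.

### E.2 The Stiefel and relaxed problems

**Construction.** Take the matrices of Lemma 3, and put $s=6N$ and $\Phi_0=0$. Define

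$$S_m^\pm=I\pm\tfrac14(\Phi_m-\Phi_{m-1}).$$

Let $S^\pm_{\le m}$ stack the first $m$ of these vertically, and write $S^\pm=S^\pm_{\le r}$. Then $\|S^\pm\|\le\frac32\sqrt r<17$, and telescoping gives

$$(S^+_{\le m})^\top S^+_{\le m}-(S^-_{\le m})^\top S^-_{\le m}=\Phi_m. \tag{10}$$

For a constant $0<\varepsilon<1/35$ to be chosen, let $\mu=1-35\varepsilon$. For an $rs\times rs$ matrix $L$, define

$$Y(L)=\begin{pmatrix}\varepsilon I&-\varepsilon^2S^+\\ \mu L&-\mu\varepsilon S^-\end{pmatrix}.$$

This matrix has $a=2rs$ rows and $b=(r+1)s$ columns. It is a contraction whenever $L$ is, since the norms of its four blocks sum to at most 1.

Set $D=a+b$ and $d=b-2N$. With $Y_0=Y(0)$, take the standard orthogonal dilation

$$O=\begin{pmatrix}Y_0&(I-Y_0Y_0^\top)^{1/2}\\(I-Y_0^\top Y_0)^{1/2}&-Y_0^\top\end{pmatrix}.$$

Assign levels $\ell_i$ to its rows and $\ell'_j$ to its columns as follows.

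- The first $rs$ rows have level 0. The next $r$ groups of $s$ rows have levels $1,\dots,r$. The remaining rows have level $r+1$.
- The first $r+1$ groups of $s$ columns have levels $1,\dots,r+1$. The remaining columns have level 0.

Call an entry *heavy* if $\ell_i<\ell'_j$. All heavy entries lie in the upper-left $a\times b$ corner. For $w>1$, set

$$K_Q=\operatorname{diag}(w^{-\ell_i}),\qquad K_X=O\operatorname{diag}(w^{\ell'_j})O^\top.$$

Then $\kappa\le w^{2r+2}$ and

$$f(M)=\sum_{i,j}w^{\ell'_j-\ell_i}(O-MO)_{ij}^2. \tag{11}$$

Heavy entries have weight at least $w$, and all others have weight at most 1.

**Completeness.** For a YES graph, let $\mathcal U$ be the subspace in Lemma 3. For $x\in\mathcal U$, we have $\|S_m^+x\|=\|S_m^-x\|$ for every $m$. So there is a block-diagonal contraction $L$ with $LS^+x=S^-x$ on $\mathcal U$. The matrix $Y(L)$ agrees with $Y_0$ on the heavy entries. It annihilates the vectors $(\varepsilon S^+x,x)$ with $x\in\mathcal U$, so its rank is at most $d$.

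Write $Y(L)=U\Sigma V^\top$, where $U$ and $V$ have $d$ orthonormal columns and $\Sigma$ is diagonal with entries in $[0,1]$. Since $b+d\le D$, we can pad with zero columns to define

$$A=\begin{pmatrix}U^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}\Sigma V^\top&(I-\Sigma^2)^{1/2}&0\end{pmatrix}O^\top.$$

Both belong to $\operatorname{St}(D,d)$, and the upper-left corner of $A^\top BO$ is $Y(L)$. By (11), $f_{\rm St}\le\|O-A^\top BO\|_F^2\le4D$.

**Soundness.** We claim that some absolute $\varepsilon$ has the following property. For every NO graph, every $a\times b$ contraction $Y$ of rank at most $d+\varepsilon N$ has squared distance more than $\varepsilon^5N$ from $Y_0$ on the heavy entries.

Otherwise, take a sequence of counterexamples with $\varepsilon\to0$. The kernel of $Y$ has dimension at least $(2-\varepsilon)N$. Form a $b\times2N$ matrix whose columns are orthonormal kernel vectors, apart from at most $\varepsilon N$ zero columns. Call its first $rs$ rows $X'$ and its last $s$ rows $X$.

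In $Y$, every entry in a row of level 0 is heavy. Therefore

$$\|\varepsilon X'-\varepsilon^2S^+X\|_F^2\le\varepsilon^5N.$$

It follows that $X'/\varepsilon\approx S^+X$. In particular, $X'\approx0$ and $X^\top X\approx I$.

For $1\le m\le r$, let $L_m$ be the submatrix of $Y$ on row and column levels $1,\dots,m$. It is a contraction, and all other entries of $Y$ in those rows are heavy. Writing $X'_{\le m}$ for the first $ms$ rows of $X'$, we get

$$\|L_mX'_{\le m}-\mu\varepsilon S^-_{\le m}X\|_F^2\le\varepsilon^5N.$$

Dividing the matrix by $\varepsilon$ and using $\mu\to1$ gives $S^-_{\le m}X\approx L_mS^+_{\le m}X$. By (10),

$$X^\top\Phi_mX\approx\Psi_m:=(S^+_{\le m}X)^\top(I-L_m^\top L_m)(S^+_{\le m}X)\succeq0.$$

Choose $m'$ with $\Phi_{m'}=-\Phi_m$. Then $\Psi_m+\Psi_{m'}\approx0$. Both terms are positive semidefinite, so $\Psi_m\approx0$. Thus $X$ contradicts Lemma 3, which proves the claim.

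Fix this $\varepsilon$, which does not depend on $w$. For a NO graph, apply the claim to the upper-left corner of $MO$. By (11), every contraction $M$ of rank at most $d+\varepsilon N$ has $f(M)>w\varepsilon^5N$. Since $D=O(N)$, the gap is $\Omega(w)$ for both problems. Take $w=e^{\eta/(4r+4)}$.

In both constructions, $d=O(N)$ and the gap is a constant multiple of a fixed positive power of $e^\eta$. Choosing $c_0$ small and $\eta_1$ large completes the proof. ∎
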